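# The Exact Learning Curve of Greedy Influence Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy influence subsampling grows a training set by repeatedly adding the candidate whose influence function promises the largest drop in an objective. We ask whether a larger pool of candidates makes it better. We answer by computing its learning curve, constant included, for least squares with $d$ Gaussian features and a fixed pool of $N$ points, where $d\ll k\ll N$ are polynomially related. With Gaussian label noise of variance $\sigma^2$, the excess objective at subsample size $k$ is

$$(1+o(1))\,\frac{\sigma^2d^2}{4k^2}\,\min\Big\{1,\ \frac{\log(N/k)}{\log(k/d)}\Big\}.$$

So in this range a larger pool never helps to leading order, and there is a phase transition at $k=\sqrt{Nd}$. We obtain the corresponding formula for all generalized normal noise and identify the points that get selected. We also show that, for a larger model, the same subsample is worse than a random one by a diverging factor.

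## 1 Introduction

Training on a subsample is a common way to make model selection affordable. Raj, Musco, Mackey and Fusi [1] proposed to build the subsample greedily. Their algorithm fits the model to the current subsample, scores every remaining candidate by its influence on a target objective, adds the best one, and refits. They bound its gain over random sampling by a sum of one-step gains, whose sizes are left unspecified.

Each step searches the whole pool. A larger pool offers higher scores, so it may seem that the only reason to limit the search is its cost. But a point can score highly for two reasons: its features are aligned with the current error, or its label is very noisy. The influence function multiplies these two quantities. We show that the error of the trained model is governed by their ratio.

**Our Contributions.** We analyze Algorithm 2 of [1], adding one point per step with no random exploration. Selection is without replacement, and both the model and its Hessian are recomputed at every step.

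- We determine the learning curve up to a factor $1+o(1)$, for noise with density proportional to $\exp(-|\xi/\tau|^\beta)$ and any $\beta>0$ (Theorem 4). A larger pool can help only if $\beta>2$.
- We show that almost all selected points have one explicit, extreme noise level. The phase transition occurs when the pool runs out of points at the preferred level (Lemma 3).
- We show that the subsample can transfer badly to a second model (Corollary 7).

### 1.1 Related Work

Influence scores for trained models were popularized by Koh and Liang [2] and used for one-shot subsampling by Ting and Brochu [3]. Borsos et al. [4] relate greedy influence selection to bilevel optimization, and prove an $O(1/k)$ bound for a reweighted version under a convexity assumption.

For mean estimation, the algorithm of [1] is a form of herding. In finite dimension, herding has squared error $O(k^{-2})$ when the target is interior to the convex hull of the candidates [5, 6]. The exponent $-2$ is therefore expected. Those results are upper bounds for selection with replacement. Our subject is the exact constant, its dependence on $d$ and $N$, and the effect of exhausting the pool. The competition between a first-order gain and a second-order cost also appears in iterative machine teaching [7].

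The quality of the best subset is studied in [8, 9, 10]. Exact high-dimensional asymptotics are known for selection guided by a fixed or pilot model [11, 12, 13], and for online selection from a stream [14]. We know of no such result for a selector that rescans one pool after every refit. Empirically, Ivison et al. [15] found that several other selection methods deteriorate as the pool grows.

Our proof starts from Fraser's sequential version [16] of the statistically equivalent blocks of Wald and Tukey.

## 2 Background and Notation

### 2.1 The Subset Selection Problem

The pool consists of $N$ independent points $z=(x,y)$ with law $\mu$, where $y=\langle\theta^*,x\rangle+\xi$. We write $z_0,z_1,\dots$ for the points in order of selection. The first $M$ are chosen uniformly at random. Let $\hat\theta_k$ be the least-squares fit to $z_0,\dots,z_{k-1}$, and let $H_k=\frac1k\sum_{i<k}x_ix_i^\top$.

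The objective $R$ is the mean squared error on the population, or on an independent validation set of size $n$, minus its minimum value. In both cases

$$R(\theta)=\|\theta-\bar\theta\|_G^2:=(\theta-\bar\theta)^\top G(\theta-\bar\theta),$$

where $\bar\theta$ is the minimizer and $G$ is the second-moment matrix of the features.

### 2.2 Influence Functions

For $i\ge M$, the algorithm takes $z_i$ to be the unselected point that maximizes

$$\nabla R(\hat\theta_i)^\top H_i^{-1}x\,\big(\langle\hat\theta_i,x\rangle-y\big).$$

### 2.3 Notation

Put $e_i=\hat\theta_i-\theta^*$ and

$$s_i=iH_i(\bar\theta-\hat\theta_i),\qquad B_i=H_i^{-1}GH_i^{-1},\qquad r_i=\|B_is_i\|,\qquad u_i=B_is_i/r_i .$$

Up to a positive factor, the score at step $i$ is

$$S_i(z)=(\xi-\langle e_i,x\rangle)\,\langle u_i,x\rangle .$$

The winning score is $t_i=S_i(z_i)$. The rescaled error is $\rho_i=i\sqrt{R(\hat\theta_i)}=\|s_i\|_{B_i}$. The unselected points lie in

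$$K_i=\{z:\ S_l(z)<t_l\text{ for all }M\le l<i\}.$$

Finally, $\mathcal F_i$ is generated by the validation set and by $z_0,\dots,z_{i-1}$, with their positions in the pool.

## 3 The Error of the First Order Approximation

### 3.1 Assumptions

All limits are taken as $N\to\infty$, with $\beta,\tau,c_0>0$ fixed.

**Assumption 1 (Data).** The features satisfy $x\sim\mathcal N(0,I_d)$. The noise $\xi$ is independent of $x$, with density proportional to $\exp(-|\xi/\tau|^\beta)$ and variance $\sigma^2$.

**Assumption 2 (Sizes).** We have $d\ge N^{c_0}$, $M\ge dN^{c_0}$ and $2M\le N^{1-c_0}$. If a validation set is used, then $n\ge dN^{c_0}$.

The algorithm is invariant under invertible linear maps of the features, so every nonsingular Gaussian covariance is covered. Laplace noise has $\beta=1$. Gaussian noise has $\beta=2$ and $\tau^2=2\sigma^2$.

### 3.2 One Greedy Step

**Lemma 1 (Fraser [16]).** *Given $\mathcal F_i$, the $N-i$ unselected points are independent with law $\mu(\cdot\mid K_i)$. For $i\ge M$, the variable $E_i=-(N-i)\log\mu(K_{i+1}\mid K_i)$ is conditionally standard exponential.*

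**Lemma 2.** *With probability $1-o(1)$, uniformly over $2M\le i\le N^{1-c_0}$,*

$$\rho_{i+1}^2-\rho_i^2=-2r_it_i+d\,\xi_i^2+o(d).$$

The influence function sees only the first term. The second is the kind of term that [1] treats as a remainder. The algorithm settles where the two cancel.

## 4 Analysis of the Greedy Method

Define

$$L=\log\frac Nd,\qquad D_k=\log\frac Nk,\qquad h_*=\frac{2L}{\beta+2},\qquad h_k=\min\{h_*,D_k\},$$

$$a_k=\tau h_k^{1/\beta},\qquad b_k=\sqrt{2(L-h_k)},\qquad T_k=a_kb_k .$$

Then $(a_k,b_k)$ is the unique solution of

$$\max\Big\{ab:\ a,b\ge0,\quad (a/\tau)^\beta+b^2/2\le L,\quad (a/\tau)^\beta\le D_k\Big\}.\tag{1}$$

The last constraint becomes active at $k_c=d^{2/(\beta+2)}N^{\beta/(\beta+2)}$.

Informally, $a$ is the noise of a selected point and $b$ is its alignment with $u_i$. The direction $u_i$ is renewed about every $d$ steps, so each direction must supply about $d$ points. This gives the constraint involving $L$. A new direction offers new alignments, but each point keeps its noise, so noisy points are used up. This gives the constraint involving $D_k$. The main work is to prove that the renewal happens, even though the remaining pool remembers every earlier direction.

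Let $\Lambda=\exp((\log\log N)^2)$ and $w=\lfloor d/\Lambda\rfloor$. For $j=M,M+w,M+2w,\dots$, *window $j$* is the set of steps $J=\{j,\dots,j+w-1\}$. All proofs are in the appendix.

**Lemma 3.** *With probability $1-o(1)$, the following hold uniformly between times $1.6M$ and $N^{1-c_0}$.*

*(a) $r_i=(1+o(1))\rho_i$.*

*(b) In each window $j$, all but $o(w)$ steps have $|\xi_i|=(1+o(1))a_j$ and $t_i=(1+o(1))T_j$.*

*(c) If $k>k_c$, every pool point with $|\xi|\ge(1+o(1))a_k$ has been selected by time $k$.*

**Theorem 4.** *Under Assumptions 1 and 2, with probability $1-o(1)$, uniformly over $2M\le k\le N^{1-c_0}$,*

$$R(\hat\theta_k)=(1+o(1))\Big(\frac{d\,a_k}{2k\,b_k}\Big)^2=(1+o(1))\,\frac{\tau^2d^2}{8k^2}\cdot\frac{h_k^{2/\beta}}{L-h_k}.$$

Setting $\beta=2$ gives the formula in the abstract.

**Corollary 5.** *For Gaussian noise,*

$$R(\hat\theta_k)=(1+o(1))\,\frac{\sigma^2d^2}{4k^2}\min\Big\{1,\ \frac{\log(N/k)}{\log(k/d)}\Big\}.$$

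**Remark 1.** Fix $d$ and $k$, and vary $N$. While the pool is small enough that $k>k_c$, the objective grows like $(\log(N/k))^{2/\beta}$. For larger pools it is proportional to $(\log(N/d))^{2/\beta-1}$. This increases for $\beta<2$, is constant for $\beta=2$, and decreases for $\beta>2$.

**Remark 2.** Suppose the noise is Gaussian and $k\le\sqrt{Nd}$. Fix $\gamma\in(0,1)$ and discard all but $k(k/d)^\gamma$ candidates at random before starting. This makes the algorithm cheaper and multiplies its excess objective by $\gamma+o(1)$.

**Corollary 6.** *With a validation objective, the excess population risk satisfies, in the sense of Theorem 4,*

$$\|\hat\theta_k-\theta^*\|^2=(1+o(1))\big(\sigma^2d/n+R(\hat\theta_k)\big).$$

### 4.1 Transfer to a Second Model

Raj et al. also propose using a subsample chosen for one model to assess another. The selected noise cancels in the first model's features, but it need not cancel in other features.

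**Corollary 7.** *Let $k/M\to\infty$ and $k\le N^{1-c_0}$. Give each point $d$ further independent standard Gaussian features, which play no role in the label or the selection. With probability $1-o(1)$, least squares on all $2d$ features, trained on the greedy subsample, has excess risk at least $(1-o(1))\,a_k^2d/k$.*

A random subsample gives this model excess risk $(2+o(1))\sigma^2d/k$. The greedy subsample is therefore worse by a factor of order at least $(\log N)^{2/\beta}$.

## 5 Conclusion and Future Work

In this model, greedy influence subsampling maximizes noise times alignment, while its error is set by noise divided by alignment. Our results are asymptotic. The error terms in the proof decay only logarithmically, and we make no claim about numerical accuracy at moderate sizes. Minibatches, random exploration, an initial sample of size comparable to $d$, and power-law noise are not covered. It would also be interesting to find the learning curve of the exact greedy algorithm of [1], which sees both terms in Lemma 2.

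# Appendix

**Notation.** Replacing $(x,y)$ by $(-x,-y)$ does not change the loss, so we assume $\xi\ge0$. We rescale so that $\tau=1$ and write $z=(\xi,x)$. Then $\xi^\beta$ has the Gamma law with shape $\nu=1/\beta$. We run the algorithm until time $2N^{1-c_0}$. Put

$$\ell=\log N,\qquad \omega=\log\Lambda=(\log\ell)^2,\qquad \delta_0=10\omega/\ell,\qquad \eta=\Lambda^{-1/3},$$

$$W=w\lceil\Lambda^3\rceil,\qquad T=\ell^{\nu+1/2},\qquad r_*=d\,\ell^{\nu-1/2}.$$

Then $h_k\asymp L-h_k\asymp\ell$ and $T_k\asymp T$.

The constants $c,C>0$ depend only on $\beta,c_0$ and may change from line to line. The symbol $\tilde O$ hides powers of $\ell$, and $\zeta$ denotes a bound of the form $N^{-c}$. Every power of $\ell$ is $\Lambda^{o(1)}$, and $\Lambda=N^{o(1)}$.

A time is *late* if it exceeds $(1+\zeta)M$, for a suitable deterministic $\zeta$. Any further delay of $d\Lambda^C$ steps is absorbed in this convention. We condition on the validation set, which with probability $1-o(1)$ satisfies $\|G-I\|+\|\bar\theta-\theta^*\|\le\zeta$.

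Let $g_i=(\xi_i-\langle\bar\theta-\theta^*,x_i\rangle)x_i$, so that $s_{i+1}=s_i-g_i$. For window $j$ put

$$\Delta_j=\sum_{i\in J}\mathbb E[g_i\mid\mathcal F_i],\qquad Z_j=\sum_{i\in J}g_i-\Delta_j .$$

## A Probabilistic Estimates

**Proof of Lemma 1.** We use induction on $i$. Almost surely $S_i$ is a nonconstant polynomial, so it has a continuous law under $\mu(\cdot\mid K_i)$. Conditioning on the winner leaves the other points independent and restricts them to $\{S_i<t_i\}$. Also, $\mu(K_{i+1}\mid K_i)$ is the maximum of $N-i$ independent uniform variables. ∎

For a unit vector $v$, let $E_v=\{z:|\langle v,x\rangle|\ge1\}$ and

$$Y_k^v=\#\{i<k:z_i\in E_v\}+(N-k)\,\mu(E_v\mid K_k).$$

We say that step $i$ *violates* an orthogonal projection $P$ if $\xi_i^\beta+\|Px_i\|^2/2>L+10\omega$. Fix a $(1/\ell)$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le(3\ell)^d$.

**Lemma 8.** *With probability $1-o(1)$, the following hold at all times from $M$ onward. In (P3)–(P5), the vectors and matrices range over any prescribed family of at most $N^3$ adapted choices, such as those used below.*

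- **(P1)** $\mu(K_i\setminus K_{i+1})\le C\ell/N$ and $\mu(K_k^c)\le(1+o(1))k/N$.
- **(P2)** Any $m$ pool points satisfy $\|\sum xx^\top\|\le C(d+m\ell)$. All pool points have $\xi^\beta\le C\ell$, and at most $k\Lambda^{-9}$ of them have $\xi^\beta>D_k+10\omega$. Also $\|H_M-I\|+\|e_M\|\le\zeta$.
- **(P3)** For $\mathcal F_i$-measurable $v$ and symmetric $P$, we have $|\langle v,x_i\rangle|\le C\sqrt\ell\,\|v\|$ and $|x_i^\top Px_i-\operatorname{tr}P|\le C\ell\|P\|_F$.
- **(P4)** $\|\Delta_j\|=\tilde O(w)$, and $\|PZ_j\|=\tilde O(\sqrt w)\|P\|_F$ for $\mathcal F_j$-measurable matrices $P$.
- **(P5)** At most $w/\Lambda$ steps of window $j$ violate a given $\mathcal F_j$-measurable projection of rank one.
- **(P6)** For every $v\in\mathcal V$, we have $|Y_k^v-Y_0^v|\le k/\ell$. Moreover, at most $k/\Lambda$ steps $i\in[M,k)$ violate the projection onto $\operatorname{span}(u_j,v)$, where $j$ is the window containing $i$.

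**Proof.** By Lemma 1, $\mu(K_i\setminus K_{i+1})\le E_i/(N-i)$ with independent exponentials $E_i$. This gives (P1). In what follows we stop all processes if $\mu(K_i)<1/2$. Before that time, each unselected point has conditional law at most $2\mu$, so $z_i$ has conditional law at most $2N\mu$.

The singular values of a standard Gaussian $m\times d$ matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [18]. A union bound over the at most $N^m$ subsets gives the first claim of (P2). The other claims follow from the same bound, the Gamma tail, Chernoff's inequality and Markov's inequality.

For (P3), use the domination by $2N\mu$, the Gaussian tail, and the Hanson–Wright bound $\mu(|x^\top Px-\operatorname{tr}P|>Ct\|P\|_F)\le2e^{-t}$ for $t\ge1$ [18].

The same domination shows that, for any $\mathcal F_i$-measurable $P$,

$$\mathbb E\big[\|Pg_i\|\,;\ \|Pg_i\|>\ell^C\|P\|_F\ \big|\ \mathcal F_i\big]\le N^{-10}\|P\|_F .$$

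Taking $P$ of rank one gives $\|\mathbb E[g_i\mid\mathcal F_i]\|=\tilde O(1)$. A Hilbert-space martingale with $w$ increments of norm at most one exceeds $t\sqrt w$ in norm with probability at most $2e^{-t^2/2}$ [17]. Applied after truncation, this gives (P4).

For a projection of rank at most two, the violating set has mass $\tilde O(\Lambda^{-10}d/N)$. The number $V_j$ of violating steps in window $j$ is at most the number of points unselected at time $j$ that lie in this set. Hence $\mathbb E[e^{V_j}\mid\mathcal F_j]\le\exp(d\Lambda^{-9})$, and Markov's inequality gives (P5). Multiplying over windows gives the second claim of (P6), with failure probability $e^{-k/(2\Lambda)}$ for each $v$.

Finally, $Y_k^v$ is the Doob martingale of the number of pool points in $E_v$. Its increments are at most $1+E_i$ in absolute value, where $E_i=0$ for $i<M$. The martingale Bernstein inequality gives the first claim of (P6), with failure probability $2e^{-ck/\ell^2}$. Both failure probabilities allow a union bound over $\mathcal V$ and $k$, because $k\ge dN^{c_0}$. ∎

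From now on we work on this event.

## B The Error of the First Order Approximation

Let $\mathcal T$ be the set of $z$ such that $\xi^\beta\le C\ell$ and, for all $l$,

$$|\langle u_l,x\rangle|\le C\sqrt\ell,\qquad|\langle e_l,x\rangle|\le C\sqrt\ell\,\|e_l\|.$$

We choose $C$ so that $\mu(\mathcal T^c)\le N^{-5}$. If $\|e_l\|\le\zeta$, then

$$S_l(z)=\xi\langle u_l,x\rangle\pm\zeta\tag{2}$$

on $\mathcal T$. This remains true after changing $\xi$ and moving $x$ a distance $O(\sqrt\ell)$. By (P3), it also holds at $z=z_l$.

**Lemma 9.** *The following hold at all times from $M$ onward.*

*(a) $\|e_k\|\le\zeta$, $\ cI\preceq H_k\preceq C\ell I$, $\ t_k\asymp T$ and $\xi_k\asymp\ell^\nu$.*

*(b) $\|B_k-I\|_F\le\zeta\sqrt d$. If $|i-k|\le d\Lambda^3$, then $\|H_i^{-1}-H_k^{-1}\|+\|B_i-B_k\|\le\zeta$.*

*(c) Suppose $H_i\preceq\lambda I$ for all $i$, where $1\le\lambda\le C\ell$. Then $c\rho_k/\lambda\le r_k\le C\rho_k$, and $cr_*\le\rho_k\le C\lambda r_*$ for late $k$.*

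**Proof.** (a) The upper bound on $H_k$ follows from (P2). Fix $c_2>0$ with $R(\hat\theta_M)+d/M\le N^{-2c_2}$. Assume inductively that $R(\hat\theta_l)\le N^{-c_2}$ for $M\le l<k$. Then $\|e_l\|\le\zeta$, so (2) holds for these $l$.

*Scores.* The set $\{S_l\ge t_l\}\subset K_{l+1}^c$ has mass $O(N^{-c_0})$. The set of $z\in\mathcal T$ with $\xi^\beta\ge c_0\ell/3$ and $\langle u_l,x\rangle\ge\sqrt{2c_0\ell/3}$ has larger mass. Hence $t_l\ge cT$. Together with (P2) and (P3), this gives $t_l\asymp T$ and $\xi_l\asymp\ell^\nu$.

*Hessian.* Fix $v\in\mathcal V$ and take $z\in(K_k^c\cap\mathcal T)\setminus E_v$. Then $S_l(z)\ge t_l$ for some $l<k$. Choose the sign so that $\pm\langle u_l,v\rangle\ge0$. By (2), the point $((1+1/\Lambda)\xi,\ x\pm2v)$ lies in $K_k^c\cap E_v$. Each of these two maps changes the mass of subsets of $\mathcal T\setminus E_v$ by a bounded factor. Therefore

$$\mu(K_k^c\cap E_v)\ge c\,\mu(K_k^c)-N^{-5}.$$

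With $N'=(N-k)/\mu(K_k)$, we have the identities

$$\#\{i<k:z_i\in E_v\}=Y_k^v-Y_0^v+(N-N')\mu(E_v)+N'\mu(K_k^c\cap E_v),$$

$$k=(N-N')+N'\mu(K_k^c).$$

By (P1), $N-N'\ge-o(k)$. By (P6), the count is therefore at least $ck$, so $v^\top H_kv\ge c$. Since $\|H_k^{1/2}\|\le C\sqrt\ell$, this extends from the net to the sphere.

*Closing the induction.* Put $\hat\xi_i=\xi_i-\langle e_i,x_i\rangle$ and $\kappa_i=(1+x_i^\top H_i^{-1}x_i/i)^{-1}$. The Sherman–Morrison formula gives $\hat\theta_{i+1}=\hat\theta_i+\kappa_i\hat\xi_iH_i^{-1}x_i/i$. Hence

$$i^2\big[R(\hat\theta_{i+1})-R(\hat\theta_i)\big]=-2\kappa_ir_it_i+\kappa_i^2\hat\xi_i^2\,x_i^\top B_ix_i.\tag{3}$$

Since $t_i>0$, summing gives $R(\hat\theta_k)\le R(\hat\theta_M)+\tilde O(d/M)\le N^{-c_2}$.

(b) Let $A_i=iH_i$. By (P3) and (a), $\operatorname{tr}A_i=id(1\pm\zeta)$ and

$$\|A_{i+1}\|_F^2-\|A_i\|_F^2=2x_i^\top A_ix_i+\|x_i\|^4\le2id(1+\zeta).$$

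Summing from $M$ gives $\|H_k\|_F^2\le d(1+\zeta)$, and so $\|H_k-I\|_F^2\le\zeta d$. By (P2), $\|H_i-H_k\|\le\zeta$ when $|i-k|\le d\Lambda^3$. Both claims follow, because $H_k\succeq cI$ and $\|G-I\|\le\zeta$.

(c) The comparison of $r_k$ with $\rho_k$ follows from $c\lambda^{-2}I\preceq B_k\preceq CI$. By (b) and (P3), $x_i^\top B_ix_i=d(1\pm\zeta)$. Also $\kappa_i=1\pm\zeta$, $\hat\xi_i=\xi_i\pm\zeta$ and $\rho_i/i\le\zeta$. Thus (3) becomes

$$\rho_{i+1}^2-\rho_i^2=d\xi_i^2-2r_it_i\pm\zeta(d+\rho_i),\tag{4}$$

where $d\xi_i^2\asymp Tr_*$. When $\rho_i\ge C\lambda r_*$, it falls by at least $cT/\ell$ per step. When $\rho_i\le cr_*$, its square rises by at least $cTr_*$ per step. Near these two levels, one step changes it by $o(r_*)$. Since $\rho_M\le\zeta M$, the claim follows. ∎

**Proof of Lemma 2.** Combine (4) with Lemma 9(c). ∎

By (P2), $\|s_i-s_j\|=\tilde O(\sqrt{wd})$ for $i$ in window $j$. In a late window, Lemma 9 and (P3) therefore give

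$$\|u_i-u_j\|+|r_i/r_j-1|+|\rho_i/\rho_j-1|+|t_i-\xi_i\langle u_j,x_i\rangle|=\tilde O(\Lambda^{-1/2}).\tag{5}$$

Summing (4) over the window gives

$$\rho_{j+w}^2-\rho_j^2=\sum_{i\in J}(d\xi_i^2-2r_jt_i)\pm\eta wd.\tag{6}$$

## C Analysis of the Greedy Method

We split $s_j$ into a part $q_j$ made of recent martingale increments and a remainder $p_j=s_j-q_j$. The aim is to show that the remainder is negligible.

Set $q_j=0$ at the first late window. Recursively, let $q_{j+w}$ be the point of the segment from $0$ to $(1-\Lambda^{-2})q_j-Z_j$ that is closest to $s_{j+w}$ in the norm $\|\cdot\|_{B_{j+w}}$. Put

$$\pi_j=\|p_j\|_{B_j},\qquad\hat q_j=q_j/\|q_j\|,\qquad\chi_j=\|u_j-q_j/r_j\|,$$

and let $\alpha_j$ be the angle between $u_j$ and $q_j$.

Since the segment contains $0$, we have $\langle B_jp_j,q_j\rangle\ge0$. Hence $\pi_j^2+\|q_j\|_{B_j}^2\le\rho_j^2$, and $p_j,q_j$ have norm $\tilde O(d)$.

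**Lemma 10.** *For late windows $j$ and $\mathcal F_{j-W}$-measurable $P$ as in (P4),*

$$\|Pq_j\|\le\Lambda^2\sqrt d\,\|P\|_F.\tag{7}$$

*Moreover, $\|(B_j-I)q_j\|\le\zeta d$, $\ r_j\ge cr_*$, $\ \langle u_j,q_j\rangle\ge cr_*/\ell$, and*

$$\pi_{j+w}^2-\pi_j^2\le-2\sum_{i\in J}\big(r_jt_i-\xi_i\langle q_j,x_i\rangle\big)+\eta wd.\tag{8}$$

**Proof.** Unrolling the recursion gives $q_j=-\sum_{m\ge1}\gamma_mZ_{j-mw}$ with $0\le\gamma_m\le(1-\Lambda^{-2})^{m-1}$. By (P4), the terms with $mw\le W$ contribute $\tilde O(\Lambda^2\sqrt w)\|P\|_F$. The other terms have total weight at most $\Lambda^2e^{-\Lambda}$, which is smaller than every power of $1/N$. This proves (7). Taking $P=B_{j-W}-I$ and using Lemma 9(b) gives $\|(B_j-I)q_j\|\le\zeta d$.

Comparing $q_{j+w}$ with the endpoint of its segment gives

$$\pi_{j+w}^2\le\|p_j+\Lambda^{-2}q_j-\Delta_j\|_{B_{j+w}}^2=\pi_j^2-2\langle B_jp_j,\Delta_j\rangle+\tilde O(d^2\Lambda^{-2}).$$

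Here $B_jp_j$ is within $\zeta d$ of $r_ju_j-q_j$. By (P4), replacing $\Delta_j$ by $\sum_{i\in J}g_i$ in the resulting inner product costs at most $\zeta wd$. Now (5) gives (8).

Let

$$\Gamma_j=\rho_j^2-\pi_j^2=2r_j\langle u_j,q_j\rangle-\|q_j\|_{B_j}^2 .$$

Subtracting (8) from (6) and using (P3) gives $\Gamma_{j+w}-\Gamma_j\ge wT(cr_*-C\|q_j\|)$. Also $\|q_j\|^2\le\Gamma_j+\zeta d^2$. So $\Gamma_j$ rises by $cwTr_*$ whenever it is below a small multiple of $r_*^2$, and it never falls by more than $o(r_*^2)$ in one window. After $\tilde O(\Lambda)$ windows, it therefore stays above $cr_*^2$.

The two remaining claims follow from $\Gamma_j\le r_j^2+\zeta d^2$, $\ \Gamma_j\le2r_j\langle u_j,q_j\rangle$ and $r_j\le C\ell r_*$. ∎

Lemma 10 and $\langle B_jp_j,q_j\rangle\ge0$ imply, for late windows,

$$\cos\alpha_j\ge c\ell^{-2},\qquad\|q_j\|/r_j\le\cos\alpha_j+\zeta,\qquad|\langle\hat q_j,u_l\rangle|\le\zeta\quad(M\le l\le j-W).\tag{9}$$

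Likewise $|\langle\hat q_j,\hat q_l\rangle|\le\zeta$ for late windows $l\le j-W$.

The next lemma shows that the depleted pool still contains points with a high score. Its term $c_1\sin^2\alpha_j$ is what will make $p_j$ contract.

**Lemma 11.** *There is a constant $c_1>0$ such that every step $i$ of a late window $j$ satisfies*

$$t_i\ge T_j\big(\cos\alpha_j+c_1\sin^2\alpha_j-C\delta_0\big).$$

**Proof.** Write $u_i=\cos\alpha\,\hat q_j+\sin\alpha\,v$, with $v$ a unit vector orthogonal to $\hat q_j$. By (5) and (9), $0\le\alpha<\pi/2$ and $|\alpha-\alpha_j|\le\eta$. Let $\phi=c'\sin\alpha$ for a small constant $c'$, and define

$$F=\Big\{\xi^\beta\ge(1-\phi^2)h_j-10\omega,\quad\langle v,x\rangle\ge\phi\sqrt{2h_j},\quad0\le\langle\hat q_j,x\rangle\le1/\ell\Big\}.$$

By independence, $\mu(F)\ge\Lambda^9e^{-h_j}\ge\Lambda^9j/N$. By (P1), the set $F'=F\cap K_{j-W}\cap\mathcal T$ has mass at least $\Lambda^8e^{-h_j}$.

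Consider the map $\Phi(\xi,x)=((1-1/\Lambda)\xi,\ x+b_j\hat q_j)$. For $z\in F'$ and $M\le l<j-W$, (2) and (9) give

$$S_l(\Phi z)\le(1-1/\Lambda)t_l+\zeta<t_l .$$

So $\Phi(F')\subset K_{j-W}$. A change of variables gives

$$\mu(\Phi(F'))\ge\tfrac12e^{-b_j^2/2}\mu(F')\ge\Lambda^7d/N .$$

By (P1), $\mu(K_{j-W}\setminus K_{i+1})\le\Lambda^3d/N$. Hence some point of $\Phi(F')$ lies in $K_{i+1}$, and its score $S_i$ is below $t_i$. By (2),

$$t_i\ge(1-C\delta_0)\,T_j\,(1-\phi^2)^\nu\Big(\cos\alpha+\frac{\sqrt{2h_j}}{b_j}\,\phi\sin\alpha\Big).$$

Since $\sqrt{2h_j}/b_j\asymp1$, the product of the last two factors is at least $\cos\alpha+(cc'-Cc'^2)\sin^2\alpha$. Choose $c'$ small. ∎

Let $\delta_0\le\delta=o(1)$. A step $i$ of window $j$ is *$\delta$-heavy* if $D_j<h_*$ and $\xi_i^\beta>D_j+\delta\ell$. A window is *$\delta$-light* if it has at most $w/\Lambda$ such steps. By (P2), at most $\Lambda^{-8}k/w$ windows completed by time $k$ fail to be $\delta_0$-light.

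If step $i$ is not $\delta$-heavy and does not violate $P$, then rescaling the variables in (1) gives

$$\xi_i\|Px_i\|\le(1+C\delta)T_j.\tag{10}$$

In a late $\delta$-light window, (P5) and (10) bound $\sum_{i\in J}\xi_i\langle q_j,x_i\rangle$ by $(1+C\delta)wT_j\|q_j\|$. Here each of the at most $2w/\Lambda$ exceptional steps contributes $O(T\|q_j\|)$. Inserting this and Lemma 11 into (8) gives

$$\pi_{j+w}^2-\pi_j^2\le-2wT_jr_j\big(\cos\alpha_j-\|q_j\|/r_j+c_1\sin^2\alpha_j-C\delta\big).$$

We have $\chi_j^2=\sin^2\alpha_j+(\cos\alpha_j-\|q_j\|/r_j)^2$, and by (9) the difference in parentheses lies in $[-\zeta,1]$. Therefore

$$\pi_{j+w}^2-\pi_j^2\le-wTr_j\,(c\chi_j^2-C\delta).\tag{11}$$

To use (11) at individual times, we first need a better bound on the Hessian.

**Lemma 12.** *$H_k\preceq C\omega I$ for all $k\ge M$.*

**Proof.** All sums over $j$ run over the late windows completed by time $k$. Summing (6) gives $w\sum_jr_j\le Ckr_*$. Next sum (11) with $\delta=\delta_0$. Each window that is not light adds an error $\tilde O(wd)$, by (8). Using $r_j\ge cr_*$, we obtain

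$$w\sum_j\chi_j^2\le C\delta_0k.\tag{12}$$

Fix $v\in\mathcal V$. The first $M$ points contribute at most $2M$ to $kv^\top H_kv$. Among the other steps, set aside those outside our windows, those that are $\delta_0$-heavy, and those counted in (P6). There are at most $2k/\Lambda$ of them, so by (P2) they contribute $o(k)$.

For a remaining step $i$ in window $j$, let $P$ project onto $\operatorname{span}(u_j,v)$. By (10), (5) and Lemma 11,

$$(1-\chi_j^2-C\delta_0)T_j\le\xi_i\langle u_j,x_i\rangle\le\xi_i\|Px_i\|\le(1+C\delta_0)T_j .$$

Since $\xi_i\asymp\ell^\nu$, the component of $Px_i$ orthogonal to $u_j$ has squared norm at most $C\ell(\chi_j^2+\delta_0)$. Also $|\langle v,u_j\rangle|\le\chi_j+2|\langle v,\hat q_j\rangle|$. Hence

$$\langle v,x_i\rangle^2\le C\ell\big(\chi_j^2+\delta_0+\langle v,\hat q_j\rangle^2\big).$$

Each row of the Gram matrix of the $\hat q_j$ has at most $3\Lambda^3$ entries that exceed $\zeta$ in absolute value. Bounding its norm by its absolute row sums gives $\sum_j\langle v,\hat q_j\rangle^2\le\zeta k/w$. With (12), we conclude that $v^\top H_kv\le C\ell\delta_0=O(\omega)$. This extends from the net to the sphere. ∎

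**Lemma 13.** *If the $\lceil\Lambda^2\rceil$ windows preceding a late window $j$ are $\delta$-light, then $\pi_j^2\le C\omega^4\delta\,r_*^2$ and $\chi_j^2\le C\omega^4\delta$.*

**Proof.** By Lemmas 9(c), 10 and 12, late windows satisfy $cr_*\le r_j\le C\omega r_*$ and $c\omega^{-2}I\preceq B_j\preceq CI$. Since $r_j\chi_j=\|B_jp_j\|\pm\zeta d$, it follows that

$$c\pi_j/\omega-\zeta d\le r_j\chi_j\le C\pi_j+\zeta d .$$

Thus (11) gives, in each $\delta$-light window $l$,

$$\pi_{l+w}^2\le(1-\kappa)\pi_l^2+C\kappa\,\omega^4\delta\,r_*^2,\qquad\kappa=\frac{cwT}{\omega^3r_*}\in[1/\Lambda,1).$$

Iterating $\lceil\Lambda^2\rceil$ times multiplies the initial value by at most $e^{-\Lambda}$. This bounds $\pi_j$, and the first display then bounds $\chi_j$. ∎

**Proof of Lemma 3.** We begin with (c). Let $\delta_1=\ell^{-1/5}$, and take any $k\ge1.5M$ with $D_k<h_*$. Then $h_k=D_k$ and $b_k^2=2\log(k/d)$.

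All but a fraction $o(1)$ of the windows inside $[0.9k,k)$ are $\delta_0$-light together with their $\lceil\Lambda^2\rceil$ predecessors. Choose $m\ge k/(d\Lambda^3)$ of these windows at mutual distances at least $W$. By (P5), (10) and (5), we can choose in each a step $i$ with $t_i\le(1+C\delta_0)T_k$. By Lemma 13, (9) and (5), the corresponding directions $u_i$ have pairwise inner products at most $\varrho=\ell^{-0.45}$.

Suppose $z\in K_k\cap\mathcal T$ and $\xi^\beta>D_k+\delta_1\ell$. By (2), $\langle u_i,x\rangle\le(1-c\delta_1)b_k$ for all $m$ chosen steps.

Slepian's inequality [18] says that increasing the correlations of standard Gaussian variables can only increase the probability that all of them lie below a given level. We compare with $\sqrt\varrho\,X_0+\sqrt{1-\varrho}\,X_i$, where $X_0,\dots,X_m$ are independent standard Gaussians. Split according to whether $\sqrt\varrho\,X_0$ is below a small negative multiple of $\delta_1b_k$. The probability of the event above is then at most

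$$\exp(-c\delta_1^2\ell/\varrho)+\exp\big(-e^{c\delta_1\ell}/\Lambda^4\big)\le N^{-5}.$$

So the $\mathcal F_k$-measurable set $K_k\cap\{\xi^\beta>D_k+\delta_1\ell\}$ has mass at most $2N^{-5}$. By Lemma 1, the probability that for some $k$ this set has such a mass, that $\mu(K_k)\ge1/2$, and that the set contains an unselected point, is $O(N^{-3})$. We exclude this event, which proves (c).

It also shows that every window after time $1.5M$ is $\delta_1$-light. By Lemma 13, $\pi_j=o(r_*)$ and $\chi_j=o(1)$ for $j\ge1.55M$. Hence

$$\rho_j=\|q_j\|_{B_j}\pm\pi_j=(1+o(1))r_j .$$

With (5), this proves (a).

Lemma 11 now gives $t_i\ge(1-o(1))T_j$. All but $2w/\Lambda$ steps of the window are not $\delta_1$-heavy and do not violate the projection onto $u_j$. For these steps, (10) gives $t_i=(1+o(1))T_j$. Moreover, up to $o(\ell)$, the number $h=\xi_i^\beta$ is then a near-maximizer of

$$\nu\log h+\tfrac12\log(L-h)$$

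over $(0,D_j]$ if $D_j<h_*$, and over $(0,L)$ otherwise. In both cases the maximizer is $h_j$, and the second derivative is at most $-c/\ell^2$. So $\xi_i^\beta=(1+o(1))h_j$, which proves (b). ∎

**Proof of Theorem 4.** Let $\rho_k^*=da_k/(2b_k)\asymp r_*$. For $j\in[0.9k,k]$, we have $a_j=(1+o(1))a_k$ and $b_j=(1+o(1))b_k$. Insert Lemma 3 into (6), and bound the exceptional steps by Lemma 9(a). This gives

$$\rho_{j+w}^2-\rho_j^2=2wT_k\big[(1+o(1))\rho_k^*-(1+o(1))\rho_j\big].$$

Fix a small $\varepsilon>0$. While $\rho_j$ is outside the interval $(1\pm\varepsilon)\rho_k^*$, its square moves toward that interval by at least $c\varepsilon wTr_*$ per window. In any window, the square moves by $o(r_*^2)$. Since $\rho_j=\tilde O(d)$, it enters the interval within $\tilde O(d/\varepsilon)=o(k)$ steps, and afterwards it remains in $(1\pm2\varepsilon)\rho_k^*$. With (5), this gives $\rho_k=(1+o(1))\rho_k^*$. Finally, $R(\hat\theta_k)=\rho_k^2/k^2$. ∎

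**Proof of Corollary 6.** Write $f=\bar\theta-\theta^*$, so that $\hat\theta_k-\theta^*=f-H_k^{-1}s_k/k$. Given the validation noise, $nGf$ is an isotropic Gaussian vector. Hence $\|f\|^2=(1+o(1))\sigma^2d/n$ with probability $1-o(1)$. The second term has squared norm $(1+o(1))R(\hat\theta_k)$.

Let $j$ be the window containing $k$. By Lemma 9(b) and $\pi_j=o(r_*)$,

$$\|H_k^{-1}s_k-H_{j-W}^{-1}q_j\|=o(r_*).$$

By (7), $|\langle f,H_{j-W}^{-1}q_j\rangle|\le\zeta d\|f\|$. Since $\|H_k^{-1}s_k\|\asymp r_*$, the two terms are asymptotically orthogonal. ∎

**Proof of Corollary 7.** Let $X$ and $X'$ be the $k\times d$ matrices of old and new features, and let $\boldsymbol\xi$ be the vector of selected noises. Let $\Pi$ project onto the orthogonal complement of the columns of $X$. The fitted coefficients of the new features are

$$\hat\gamma=(X'^\top\Pi X')^{-1}X'^\top\Pi\boldsymbol\xi,$$

and the excess risk is at least $\|\hat\gamma\|^2$.

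The matrix $X'$ is independent of the selection. Therefore $X'^\top\Pi X'=k(I+o(1))$ in operator norm, and $X'^\top\Pi\boldsymbol\xi$ is conditionally $\mathcal N(0,\|\Pi\boldsymbol\xi\|^2I_d)$. By Lemma 3(b), (P2) and Lemma 9(a),

$$\|\Pi\boldsymbol\xi\|^2=\sum_{i<k}\xi_i^2-k\,e_k^\top H_ke_k=(1+o(1))\,k\,a_k^2 .$$

Here we used $M=o(k)$ and the fact that $a_i=(1+o(1))a_k$ for $k/\ell\le i\le k$. Hence $\|\hat\gamma\|^2=(1+o(1))a_k^2d/k$ with probability $1-o(1)$. ∎
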